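# Anytime-Valid Inference with Weak Instruments at Strong-Instrument Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analyst who monitors an instrumental variable regression as data accumulate can track a Wald statistic, which undercovers when instruments are weak, or an Anderson–Rubin e-value, whose boundary grows with the number of instruments. We show that the Wald boundary can be kept at every instrument strength. Our confidence set collects the roots of the limited-information maximum likelihood (LIML) equations over a ball around the standardized data, and the radius of the ball is the ordinary sequential critical value. In the Gaussian model with known error covariance, and with any number of instruments and weakly identified nuisance regressors, we prove three finite-sample results: (i) the entire path of the test statistic lies below the path of a Wald statistic for a linear hypothesis, (ii) a spectral gate removes spurious roots at no cost in level, and (iii) the range of LIML over the ball satisfies an oracle inequality at every configuration of instrument strength and confounding. With strong instruments, the gated set has the width of the sequential Wald interval to first order. The coverage implied by (i) extends asymptotically, uniformly in the first stage, to unknown covariance and non-Gaussian errors.

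## 1. Introduction

Instrumental variable (IV) estimates are often recomputed as data arrive. Encouragement trials have interim analyses, online experiments with non-compliance are monitored continuously, and genetic cohorts are released in waves. Instruments can be weak in all three settings, and they are weakest at the early looks.

This creates a dilemma. A Wald statistic can be monitored with a standard sequential boundary, which has one degree of freedom per coefficient of interest. Its coverage collapses under weak instruments (Dufour, 1997). The Anderson–Rubin (AR) statistic (Anderson and Rubin, 1949) can be monitored at any strength through the multivariate e-value of Shukla and Basu (2026). That boundary has one degree of freedom per instrument.

Shukla and Basu use their e-value mainly as a diagnostic. They report a fixed-sample interval around a blend of ordinary and two-stage least squares (OLS and 2SLS), with coverage conditional on a bias bound, and they expect a fully sequential interval to be much wider. The unconditional form of their question remains: *can a confidence set be valid at every instrument strength and at every look, and still use the critical values of strong-instrument theory?*

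We show that it can, even when other endogenous regressors are present and weakly identified. The key observation is geometric. The datasets for which a given coefficient value solves the LIML equations form a variety with zero mean curvature, and Brownian motion leaves such a variety no faster than it leaves a linear subspace. Read backwards in time, the sequence of reduced-form estimates is a Brownian motion started on this variety.

**Our Proposal: The LIML Ball.** Standardize the reduced-form estimates and perturb them in every direction by at most the critical value $c$. The *root ball* collects all roots of the LIML equations obtained in this way. The *LIML ball* collects only the maximum likelihood roots. The *gated ball* switches from the first to the second when a spectral gap is large.

We establish three finite-sample results. First, *coverage*: the root ball is valid under every boundary designed for a Wald statistic, and for one coefficient the LIML ball needs just one more degree of freedom (Theorem 3.2). Second, *free gating*: the gated ball retains the level of the Wald boundary (Theorem 4.1). Third, an *oracle inequality*: the LIML ball excludes every value that a valid method can exclude without knowing the direction of the first stage, after a bounded multiple of the data for a given radius (Theorem 4.2). We also compute the limiting width (Theorem 4.3) and remove Gaussianity asymptotically (Theorem 5.1).

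*Table 1.* Inference on $r$ coefficients with $k$ instruments and $m$ endogenous nuisance regressors.

| Method | Any strength | All looks | $m\ge1$ | Degrees of freedom |
|---|---|---|---|---|
| Sequential Wald | ✗ | ✓ | ✓ | $r$ |
| Score (Kleibergen, 2002) | ✓ | ✗ | by projection | $r+m$ |
| Subvector AR (Guggenberger et al., 2012) | ✓ | ✗ | ✓ | $k-m$ |
| Subvector score (Londschien and Bühlmann, 2026) | under a condition | ✗ | ✓ | $r$ |
| E-value set (Shukla and Basu, 2026), known variance | ✓ | ✓ | by projection | $k$ |
| **Root ball and gated ball** | ✓ | ✓ | ✓ | $r$ |
| **LIML ball** ($r=1$) | ✓ | ✓ | ✓ | $2$ |

## 2. Problem Setup: Sequential Linear IV Regression

We consider the model
$$y=X_1\beta^*+X_2\gamma^*+\eta,\qquad [X_1\ X_2]=Z\Pi+\varepsilon .$$
Here $\beta^*\in\mathbb R^r$ is the target, $\gamma^*\in\mathbb R^m$ is a nuisance parameter with $m\ge0$, and $Z$ has $k$ columns. Put $p=r+m+1$ and assume $k\ge p$. The first stage $\Pi$ is arbitrary and may be zero. With $\theta^*=(\beta^*,\gamma^*)$ as a column vector, the reduced form is
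$$Y:=[y\ X_1\ X_2]=Z\Theta+V,\qquad \Theta=\Pi\,[\theta^*\ \ I_{p-1}].$$

**Assumption 2.1 (Gaussian errors).** Given $Z$, the rows of $V$ are independent $N(0,\Omega)$, with $\Omega\succ0$ known.

**Assumption 2.2 (Balanced looks).** The looks are indexed by information times $t\in\mathcal T\subset[1,\infty)$, with $1\in\mathcal T$. At look $t$, we have $Z^\top Z=tQ$ for a fixed $Q\succ0$.

The sufficient statistic at look $t$ is the $k\times p$ matrix
$$A_t=(Z^\top Z)^{-1/2}Z^\top Y\Omega^{-1/2}=\sqrt t\,A_*+W_t/\sqrt t,\qquad A_*=Q^{1/2}\Theta\Omega^{-1/2}.\tag{1}$$
The process $W$ is a standard matrix Brownian motion, which we extend to all $t\ge0$.

*Remark 2.3 (Other designs can be balanced).* A single look satisfies Assumption 2.2, and so does block randomization. Suppose instead that a batch has Gram matrix $G\succeq\tau Q$, with $G$ and $\tau>0$ chosen from past data. Add independent Gaussian noise with row covariance $(\tau Q)^{-1}-G^{-1}$ and column covariance $\Omega$ to the batch estimate of $\Theta$. The result $\tilde\Theta$ satisfies $\tau Q^{1/2}\tilde\Theta\Omega^{-1/2}\sim N(\tau A_*,\tau I)$ given the past. Summing over batches recovers (1) at the times $t=\sum\tau$. Theorem 3.2 holds for all $t$ simultaneously, so it applies at these random times.

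**Estimators.** Write $\sigma_1\le\dots\le\sigma_p$ for singular values, $\mathrm{gap}=\sigma_2-\sigma_1$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For each $\beta$, define the $(m+1)$-dimensional subspace
$$F_\beta=\Omega^{1/2}\{(a,-a\beta,g):a\in\mathbb R,\ g\in\mathbb R^m\}\subset\mathbb R^p .$$
Then $A_*$ has a null vector in $F_{\beta^*}$.

The AR statistic of $(\beta,\gamma)$ is $\|A_tv\|^2$, where $v$ is the unit vector along $\Omega^{1/2}(1,-\beta,-\gamma)$. Its stationary points, which we call *roots*, are the right singular vectors of $A_t$. LIML is the root that belongs to $\sigma_1$. With one regressor and estimated $\Omega$, LIML is itself a blend $\omega\hat\beta_{\rm 2SLS}+(1-\omega)\hat\beta_{\rm OLS}$, but with $\omega\ge1$.

**Existing weak-instrument-robust inference.** Fixed-sample validity does not carry over to several looks. Take $r=1$ and $m=0$. Let $v$ be a unit vector spanning $F_{\beta^*}$, and put $S_t=A_tv$ and $T_t=A_tv_\perp$. The score statistic $T_t^\top S_t/\|T_t\|$ of Kleibergen (2002) is exactly standard normal at each look. Given the path of $T$, its correlation between looks $t<t'$ is $\sqrt{t/t'}\cos\angle(T_t,T_{t'})$, whereas a Wald statistic has correlation $\sqrt{t/t'}$. The probability of a centered rectangle increases strictly with the absolute correlation. Hence every exact two-look Wald boundary over-rejects when applied to the score statistic, for every $\Pi$.

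**The inference problem.** A *boundary* is a function $c:\mathcal T\to(0,\infty)$. Let $R$ be a $q$-dimensional Bessel process from zero, that is, a process distributed as the norm of a $q$-dimensional Brownian motion. Set
$$\delta_q(c)=\mathbb P\big(R_t\ge\sqrt t\,c(t)\text{ for some }t\in\mathcal T\big).$$
With strong instruments, the sequential Wald set has limiting error probability $\delta_r(c)$. We seek the same error probability and the same limiting width with no restriction on $\Pi$.

## 3. Coverage-Preserving Perturbation

### 3.1. The Root Ball and the LIML Ball

**Definition 3.1.** For a subspace $F\subset\mathbb R^p$, let $M_0(F)$ be the set of matrices with a null vector in $F$. For $1\le j\le p$, let $M_j(F)$ be the set of matrices $B$ that have a right singular vector in $F$ with singular value at most $\sigma_j(B)$. These sets are closed cones. Put
$$D_j(A;F)=\min_{B\in M_j(F)}\|A-B\|.$$
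The sets $\{\beta:D_j(A_t;F_\beta)\le c(t)\}$ for $j=0,1,p$ are denoted by $\mathcal C_t^{\rm AR}$, $\mathcal C_t^{\rm LIML}$ and $\mathcal C_t^{\rm root}$.

Thus $D_0^2$ is the subvector AR statistic, and $\mathcal C_t^{\rm LIML}$ is the range of LIML over the ball of radius $c(t)$ around $A_t$.

### 3.2. Coverage Guarantee

**Theorem 3.2 (Coverage).** *Under Assumptions 2.1–2.2, let $(j,q)$ be one of the following:*

*(a) $j=p$ and $q=r$ (root ball);*

*(b) $j=1$ and $q=2$, when $r=1$ (LIML ball);*

*(c) $j=0$ and $q=k-m$ (subvector AR).*

*For every $(\beta^*,\gamma^*,\Pi)$ there is a $q$-dimensional Bessel process $R$ from zero such that, almost surely,*
$$D_j(A_t;F_{\beta^*})\le R_t/\sqrt t\qquad\text{for all }t>0.$$
*Hence, for every boundary $c$, the corresponding set contains $\beta^*$ at all looks with probability at least $1-\delta_q(c)$.*

Because the comparison is pathwise, every group-sequential or mixture boundary can be used unchanged. In (a) and (b), the radius depends on neither $k$ nor $m$. At a single look, the range of LIML over a ball of radius $\sqrt{2\log20}\approx2.45$ is a 95% confidence set for one coefficient. For unlimited monitoring, the normal-mixture boundary of Robbins (1970),
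$$c(t)^2=(1+1/t)\big(q\log(1+t)+2\log(1/\delta)\big),\tag{2}$$
has $\delta_q(c)\le\delta$. The known-variance e-value of Shukla and Basu corresponds to $q=k$. At $t=100$ and $\delta=0.05$, the radius is $3.3$ for $q=1$, $3.9$ for $q=2$, and $12.1$ for $q=30$.

Part (c) needs only $k>m$, so it gives $q=r$ in the just-identified case $k=r+m$. The proof of (a) uses only $A_*\in M_p(F_{\beta^*})$. It therefore also covers the population LIML value when the exclusion restriction fails.

**Why the result holds.** If $(u,v)$ is a pair of singular vectors of $B$ with $v\in F$, then
$$x\mapsto(I-2uu^\top)\,x\,(I-2vv^\top)$$
is an isometry that fixes $B$, preserves $M_p(F)$, and reverses every normal direction at $B$. So the mean curvature of $M_p(F)$ vanishes wherever it is defined. Weak instruments place $A_*$ near singular points of this variety. The proof therefore works directly with the distance function and assumes no smoothness.

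## 4. Adaptation via the Spectral Gap

### 4.1. The Gate

The root ball contains spurious roots, such as the maximizer of the AR statistic. Following the gating idea of Shukla and Basu, we discard them once the data show enough strength:
$$\mathcal C_t^{\rm gate}=\begin{cases}\mathcal C_t^{\rm LIML}&\text{if }\mathrm{gap}(A_t)\ge K(2+\log t),\\ \mathcal C_t^{\rm root}&\text{otherwise,}\end{cases}\qquad K=C\sqrt{\log(k+\|A_1\|)}.$$
For $p=2$, the gap compares the peak of their e-value over $\beta$ with its trough.

**Theorem 4.1 (The gate is free).** *Under Assumptions 2.1–2.2, suppose $\delta_r(c)<1$. There is a constant $C$, depending only on $(\mathcal T,c,r,p)$, such that for all $k$ and all parameters,*
$$\mathbb P\big(\beta^*\in\mathcal C_t^{\rm gate}\text{ for all }t\in\mathcal T\big)\ge1-\delta_r(c).$$

No part of the level is reserved for the gate. Curvature makes Theorem 3.2(a) conservative by an amount that decays polynomially in $\|A_*\|$, and this margin covers the errors of the gate.

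### 4.2. Main Guarantees: Oracle Inequality and Width

Define the deterministic separation
$$\mathrm{Sep}_t(\beta)=D_1\Big(\big(tA_*^\top A_*+(k-p)I\big)^{1/2};F_\beta\Big).$$
It combines instrument strength, confounding and the noise from additional instruments. A competing test can gain power by guessing the direction of the first stage. We therefore use *average power*, which averages over the replacements of $A_*$ by $OA_*$ with $O$ uniform on the orthogonal group. These rotations preserve $\beta^*$, $\gamma^*$, the concentration matrix $\Pi^\top Z^\top Z\Pi$, and the law of our sets.

**Theorem 4.2 (Oracle inequality).** *Under Assumptions 2.1–2.2, for every look $t$ and every $x>0$:*

*(a) With probability at least $1-e^{-x^2/2}$, we have $|D_1(A_t;F_\beta)-\mathrm{Sep}_t(\beta)|\le2p+x$ for all $\beta$.*

*(b) Every test of the value $\beta$ that uses the data up to look $t$ and has level $\delta$ for all $(\gamma,\Pi)$ has average power at most $\delta+8\sqrt p\,\mathrm{Sep}_t(\beta)$.*

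*(c) If such a test has average power $\delta+\epsilon$ with $\epsilon>0$, then $\beta\notin\mathcal C^{\rm LIML}_{t'}$ with probability at least $1-e^{-x^2/2}$ at any look $t'$ with*
$$t'/t>64\,p\,\big(c(t')+2p+x\big)^2/\epsilon^2 .$$

The multiplier does not involve $k$, $\Pi$ or $\Omega$. For $r=1$, the LIML ball is thus valid at all looks and optimal up to this factor, with no tuning.

The next result gives the leading constant. Let $\Lambda=\Pi^\top Z^\top Z\Pi$ at look $t$, let $\lambda=\lambda_{\min}(\Lambda)$, and put
$$\Sigma=\sigma_\eta^2\big[\Lambda^{-1}+2k\,\Lambda^{-1}\mathrm{Cov}(\varepsilon_i\mid\eta_i)\,\Lambda^{-1}\big]_{\beta\beta}.$$

**Theorem 4.3 (Width).** *Under Assumptions 2.1–2.2, fix $\Omega$, $\theta^*$ and a boundary $c\ge1$. Let $(k,\Pi,t)$ vary so that $\lambda_{\max}(\Lambda)/\lambda$ stays bounded and $c(t)\sqrt{\lambda+k}/\lambda\to0$. With probability tending to one, $\mathcal C_t^{\rm LIML}$ is compact and connected. For every fixed $a\ne0$,*
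$$\max_{\beta\in\mathcal C_t^{\rm LIML}}a^\top(\beta-\hat\beta_{\rm LIML})=(1+o_p(1))\,c(t)\sqrt{a^\top\Sigma a}.$$
*If also $(2+\log t)\sqrt{(\lambda+k)\log(\lambda+k)}/\lambda\to0$, then $\mathcal C_t^{\rm gate}=\mathcal C_t^{\rm LIML}$ with probability tending to one.*

When $k/\lambda\to0$, the matrix $\Sigma$ is equivalent to the textbook 2SLS variance. The gated ball then has the Wald width at the Wald level. With one regressor, total concentration $\mu^2=\Lambda/\sigma_\varepsilon^2$ and confounding $\rho=\mathrm{Corr}(\varepsilon_i,\eta_i)$,
$$\Sigma=\frac{\sigma_\eta^2}{\sigma_\varepsilon^2}\Big(\frac1{\mu^2}+\frac{2k(1-\rho^2)}{\mu^4}\Big).$$
For a bounded radius, the LIML ball is therefore informative once $\mu^2\gg\sqrt k$. This is the threshold of Mikusheva and Sun (2022).

**Computation.** All statistics depend only on the $p\times p$ matrix $A_t^\top A_t$. For $p=2$, write $S=Av$ and $T=Av_\perp$, where $v$ is a unit vector spanning $F_\beta$. Then $M_2=\{\|S+T\|=\|S-T\|\}$, so
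$$D_2=\tfrac12\big|\,\|S+T\|-\|S-T\|\,\big|.$$
If $\mathrm{gap}\le\sqrt2c$, the LIML ball is the whole line. Otherwise $D_2\le c$ defines two disjoint arcs, one around each singular vector. The LIML ball consists of the $\beta$ whose line $F_\beta$ makes an angle of at most
$$\tfrac12\arcsin\frac{2c\sqrt{\sigma_1^2+\sigma_2^2-c^2}}{\sigma_2^2-\sigma_1^2}$$
with the LIML direction.

## 5. Unknown Covariance and Non-Gaussian Errors

We now drop Assumptions 2.1–2.2. Define $\hat A_n$ and $\hat F_\beta$ from the first $n$ observations, with the reduced-form residual covariance $\hat\Omega_n$ in place of $\Omega$.

**Theorem 5.1 (Uniform asymptotic coverage).** *Let $(z_i,V_i)$ be i.i.d. from a fixed law with finite fourth moments, with $z_i$ independent of $V_i$, $\mathbb EV_i=0$, $Q=\mathbb Ez_iz_i^\top\succ0$ and $\Omega=\mathrm{Cov}(V_i)\succ0$. Let $\mathcal T$ be finite, or let $\mathcal T=[1,\infty)$ with $c$ continuous and $\liminf_{t\to\infty}c(t)^2/\log t>0$. For each pair $(j,q)$ of Theorem 3.2,*
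$$\limsup_{n_0\to\infty}\ \sup_{\beta^*,\gamma^*,\Pi}\ \mathbb P\Big(D_j\big(\hat A_{\lfloor n_0t\rfloor};\hat F_{\beta^*}\big)>c(t)\text{ for some }t\in\mathcal T\Big)\le\delta_q(c).$$

## 6. Discussion, Limitations, and Future Works

*1. Unbounded sets.* Our sets are unbounded with positive probability, as Dufour (1997) requires of any valid method.

*2. Homoskedasticity.* The reflection must be an isometry for the noise. The proofs do not cover general heteroskedasticity.

*3. Confidence sequences and e-processes.* The Bessel process is built in reversed time. This gives coverage at every random look. We do not claim that the associated mixture statistic is an e-process.

*4. Constants.* The gate constant is not optimized and is likely to be large, so the ungated LIML ball is the natural choice for one coefficient. Whether that ball is valid with $q=1$ at conventional levels remains open. The many-instrument variance of LIML has $k$ where $\Sigma$ has $2k$ (Bekker, 1994, with $k/n\to0$). The width can thus lose a factor of up to $\sqrt2$ when $k\gg\lambda$.

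*5. Implementation.* For $p>2$, evaluating the distances is a low-dimensional nonconvex problem, and our guarantees concern its global minimum. We report no numerical experiments.

# Appendix

## A. Related Work

**Fixed-sample inference.** Kleibergen (2002) and Moreira (2003) give efficient robust tests of the full coefficient vector. Guggenberger et al. (2012) prove the single-look case of Theorem 3.2(c), and show that the plug-in subvector score test over-rejects. Chaudhuri and Zivot (2011) treat subvectors by splitting the level, and Kleibergen (2021) uses conditional critical values.

The closest statistic to ours is the subvector score statistic of Londschien and Bühlmann (2026). They bound it by $\chi^2_r$ under a technical condition or as $k\to\infty$. It is at least $D_p^2$, because projecting $Av$ off the span of the other columns makes $v$ a singular vector. A $\chi^2_r$ bound for a score statistic therefore implies the single-look case of Theorem 3.2(a). Our contribution is the joint bound over time, which fails for the score statistic (Section 2). For $p=2$, the misspecification-robust statistic of Kleibergen and Zhan (2021) equals $D_2^2(1-D_2^2/\|A\|^2)$.

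**Sequential inference.** Confidence sequences are usually built from martingales (Robbins, 1970; Howard et al., 2021). Dalal et al. (2024) treat strongly identified causal parameters. The asymptotic regime of Theorem 5.1 follows Waudby-Smith et al. (2024). For $m=0$, weighting the instruments by a first stage fitted on past data gives an $r$-dimensional martingale. For $m\ge1$, such a martingale depends on the unknown $\gamma^*$, which must then be projected out. We know of no earlier counterpart of Theorem 3.2 for $m\ge1$.

**Geometry.** Andrews and Mikusheva (2016) bound minimum-distance statistics through maximal curvature, which is infinite for our cones. Proving minimality by a reflection is due to Ikawa et al. (2009) and Choe and Hoppe (2018). Bordemann et al. (2021) treat rank varieties such as $M_0$. For $p=2$, the set $M_2$ is the Simons cone. Thompson (2016) controls the distance from Brownian motion to a submanifold through Laplacian inequalities, and Klartag (2017) proves a fixed-time Gaussian tube inequality for complex varieties. Lemma B.3 belongs to this line of work. The main new step is Lemma B.2, combined with the classical time inversion of Brownian motion.

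## B. Proofs

### B.1. Notation and Standard Facts

Put $k'=k-p$. We say that $f$ *has Laplace bound $L$ at $A$* if some $C^2$ function $\varphi$ satisfies $\varphi\ge f$ near $A$, $\varphi(A)=f(A)$, and $\frac12\Delta\varphi(A)\le L$. We use the following facts.

**(F1)** $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|^2$ (Mirsky, 1960).

**(F2)** Let $A$ have at least $p$ rows and Gram matrix $G$. Its squared distance to the matrices of the same size with Gram matrix $G'$ is $\operatorname{tr}G+\operatorname{tr}G'-2\operatorname{tr}(G^{1/2}G'G^{1/2})^{1/2}$. Hence $D_j$ depends only on $G$, whatever the number of rows.

**(F3)** Where the singular values are distinct and positive, their gradients are orthonormal and
$$\Delta\sigma_i=\frac{k'}{\sigma_i}+\sum_{l\ne i}\frac{2\sigma_i}{\sigma_i^2-\sigma_l^2}.$$

**(F4)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.

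**(F5)** For a centered Gaussian process $U$, a symmetric convex set $\mathcal K$ and a fixed path $h$, the probability $\mathbb P(U+ah\in\mathcal K)$ is nonincreasing in $a\ge0$ (Anderson, 1955).

**(F6)** A concave function has a second-order Taylor expansion at almost every point (Alexandrov's theorem).

**(F7)** A continuous semimartingale $N$ with $d\langle N\rangle_s\le4|N_s|\,ds$ has zero local time at $0$. Equation (4) below has a unique strong solution, which is nonnegative (Revuz and Yor, 1999, Section IX.3).

### B.2. The Laplacian of the Distance

**Lemma B.1 (Reflection).** *Let $g$ be an orthogonal involution of a Euclidean space, and let $P=(I-g)/2$. Let $\Xi$ be a linear space of skew-adjoint operators with $g\xi=-\xi g$. Put $f(x,\xi)=\|Pe^{-\xi}x\|^2$. Suppose that $\xi=0$ locally minimizes $f(A,\cdot)$, and that $\xi\mapsto\xi A$ is injective on $\Xi$. Then there is a linear map $h\mapsto\xi(h)\in\Xi$ such that $\varphi(A+h)=f(A+h,\xi(h))$ satisfies*
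$$\tfrac12\Delta\varphi(A)\le\operatorname{rank}P-\dim\Xi-2\max_{0\ne\xi\in\Xi}\frac{\|\xi PA\|^2}{\|\xi A\|^2}.$$
*The last term is zero if $\Xi=\{0\}$.*

*Proof.* Anticommutation gives $f(x,\xi)=\frac12\|x\|^2-\frac12\langle x,e^{2\xi}gx\rangle$, and shows that $\xi g$ is self-adjoint. Local minimality gives $\langle A,\xi gA\rangle=0$. Up to third-order terms in $(h,\xi)$,
$$f(A+h,\xi)=\|P(A+h)\|^2-2\langle h,\xi gA\rangle+\langle\xi A,\xi gA\rangle .$$
Write $N=PA$ and $B=A-N$, so that $gA=B-N$. The vectors $\xi B$ and $\xi N$ lie in different eigenspaces of $g$ and are therefore orthogonal. Thus $\|\xi gA\|=\|\xi A\|$, and
$$\langle\xi A,\xi gA\rangle=\|\xi B\|^2-\|\xi N\|^2=\|\xi gA\|^2-2\|\xi N\|^2 .$$
Let $E$ be the orthogonal projection onto $\{\xi gA:\xi\in\Xi\}$. It has rank $\dim\Xi$. Define $\xi(h)$ by $\xi(h)gA=Eh$. The quadratic part of $\varphi$ is then
$$\|Ph\|^2-\|Eh\|^2-2\|\xi(h)N\|^2 ,$$
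and $\frac12\Delta\varphi(A)$ is its trace. The trace of the nonnegative form $\|\xi(h)N\|^2$ is at least its value at the unit vector $\xi gA/\|\xi A\|$. ∎

**Lemma B.2.** *Let $\dim F=m+1$, and let $A$ have distinct positive singular values. Set $\sigma_{p+1}=\infty$.*

*(i) If $1\le j\le p$ and $D_j(A)<(\sigma_{j+1}(A)-\sigma_j(A))/\sqrt2$, then $D_j^2$ has Laplace bound $r-2D_j(A)^2/\|A\|^2$ at $A$.*

*(ii) If $r=1$, then $D_1^2$ has Laplace bound $2$ at $A$.*

*(iii) $D_0^2$ has Laplace bound $k-m$ at $A$. This part requires only that $A$ be injective on $F$.*

*Proof of (i).* **Step 1: An upper function.** For unit vectors $u\in\mathbb R^k$ and $v\in F$, let $g_{u,v}x=(I-2uu^\top)x(I-2vv^\top)$ and $P_{u,v}=(I-g_{u,v})/2$. The range of $P_{u,v}$ is $\{av^\top+ub^\top:a\perp u,\ b\perp v\}$, which has dimension $k+p-2$. Its kernel consists of the matrices $B$ with $Bv=\sigma u$ and $B^\top u=\sigma v$ for some real $\sigma$. Moreover,
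$$\|P_{u,v}x\|^2=\|xv\|^2+u^\top x(I-2vv^\top)x^\top u.\tag{3}$$

Let $B$ be a nearest point of $M_j$ to $A$. The hypothesis and (F1) give $\sigma_j(B)<\sigma_{j+1}(B)$. Choose $u$ and $v\in F$ with $P_{u,v}B=0$ and $0\le u^\top Bv\le\sigma_j(B)$. When $Bv=0$, a suitable $u$ exists because $\operatorname{rank}B<p\le k$.

Suppose that $(\tilde B,\tilde u,\tilde v)$ is near $(B,u,v)$, with $\tilde v\in F$ and $P_{\tilde u,\tilde v}\tilde B=0$. Then $\tilde v$ is a singular vector of $\tilde B$ whose singular value is below $\sigma_{j+1}(\tilde B)$. Hence $\tilde B\in M_j$.

It follows that $B$ locally minimizes the distance to $A$ within $\ker P_{u,v}$, so $P_{u,v}A=A-B$. It also follows that
$$D_j(x)^2\le\|P_{\tilde u,\tilde v}x\|^2\quad\text{for }(x,\tilde u,\tilde v)\text{ near }(A,u,v),$$
with equality at $(A,u,v)$. In particular, $(u,v)$ locally minimizes (3) at $x=A$.

**Step 2: The rotations.** For $a\perp u$ and $b\in F\cap v^\perp$, put
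$$\alpha=au^\top-ua^\top,\qquad\vartheta=bv^\top-vb^\top,\qquad\xi x=\alpha x-x\vartheta .$$
The operator $\xi$ is skew-adjoint and anticommutes with $g_{u,v}$. Also $\|P_{u,v}e^{-\xi}x\|=\|P_{e^\alpha u,\,e^\vartheta v}x\|$ and $e^\vartheta v\in F$.

We check injectivity. Suppose $\alpha A=A\vartheta$. Then $A^\top A\vartheta=A^\top\alpha A$ is skew-symmetric, so $\vartheta$ commutes with $A^\top A$. Since $A^\top A$ has simple spectrum and $\vartheta$ is skew-symmetric, $\vartheta=0$. Now $\alpha A=0$, which forces $a=0$ unless $A^\top u=0$.

A local minimizer of a quadratic form on the sphere is a global minimizer. The form in $u$ in (3) takes negative values, because $A^\top$ is onto. Hence $A^\top u\ne0$. So $(a,b)\mapsto\xi A$ is injective, and these operators form a space $\Xi$ of dimension $k-1+m$.

**Step 3: Counting.** We have $(k+p-2)-(k-1+m)=r$. Write $N=P_{u,v}A=a_0v^\top+ub_0^\top$ with $a_0\perp u$ and $b_0\perp v$. Take $b=0$ and a unit vector $a\perp u$ whose span contains $a_0$. Then
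$$\xi N=ab_0^\top-(a^\top a_0)uv^\top,$$
so $\|\xi N\|=\|N\|=D_j(A)$. Also $\|\xi A\|^2=\|A^\top u\|^2+\|A^\top a\|^2\le\|A\|^2$. Lemma B.1 now gives (i).

*Proof of (ii).* Here $F$ is a hyperplane, so it contains a nonzero vector of every two-dimensional subspace. Every matrix with $\sigma_1=\sigma_2$ therefore lies in $M_1$. Averaging the two smallest singular values shows that $D_1\le\mathrm{gap}/\sqrt2$ everywhere.

If this inequality is strict at $A$, use (i). Otherwise take $\varphi=\mathrm{gap}^2/2$. For $l\ge3$, the functions $k'/\sigma$ and $2\sigma/(\sigma^2-\sigma_l^2)$ are nonincreasing on $(0,\sigma_l)$. So (F3) gives $\Delta\,\mathrm{gap}\le2/\mathrm{gap}$. Hence
$$\tfrac12\Delta\varphi=\tfrac12\big(2+\mathrm{gap}\cdot\Delta\,\mathrm{gap}\big)\le2 .$$

*Proof of (iii).* We have $D_0(x)=\min\{\|xv\|:v\in F,\ \|v\|=1\}$. Let $v$ attain the minimum at $A$. Apply Lemma B.1 with $gx=x(I-2vv^\top)$ and $\xi x=-x\vartheta$, with $\vartheta$ as in Step 2. Here $\operatorname{rank}P=k$ and $\dim\Xi=m$. Injectivity holds because $A\vartheta b=-\|b\|^2Av$. ∎

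### B.3. Proof of Theorem 3.2 (Coverage)

**Lemma B.3 (Comparison).** *Let $\mathsf X_s=x_0+\tilde W_s$ be a matrix Brownian motion. Let $M\subset M'$ be closed sets with $x_0\in M$, and fix $s_0\in[0,\infty]$. Let $d_s$ be the distance to $M$ for $s\le s_0$ and the distance to $M'$ for $s>s_0$. Let $\tau$ be a stopping time, let $q>0$, and let $\kappa\ge0$ be a continuous function. Suppose that almost surely, for almost every $s<\tau$, the function $d_s^2$ has Laplace bound $q-\kappa(s)d_s(\mathsf X_s)^2$ at $\mathsf X_s$. Then, for some scalar Brownian motion $b$, the solution of*
$$d\mathsf Y_s=2\sqrt{\mathsf Y_s}\,db_s+\big(q-\kappa(s)\mathsf Y_s\big)\,ds,\qquad\mathsf Y_0=0,\tag{4}$$
*satisfies $d_s(\mathsf X_s)^2\le\mathsf Y_s$ for all $s\le\tau$.*

*Proof.* **Step 1: An Itô inequality.** Let $f$ be either squared distance. The function $f(x)-\|x\|^2$ is an infimum of affine functions, so it is concave. By (F6), $f$ has a second-order expansion almost everywhere. At such points $\|\nabla f\|=2\sqrt f$. Let $L$ be half the trace of the Hessian at these points. Any Laplace bound there is an upper bound for $L$.

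The mollifications $f_\epsilon$ satisfy $\frac12\Delta f_\epsilon\le kp$, and their gradients grow at most linearly, uniformly in $\epsilon\le1$. At the points just described, $\nabla f_\epsilon\to\nabla f$ and $\frac12\Delta f_\epsilon\to L$. Since $\mathsf X_s$ has a density, it is almost surely such a point for almost every $s$.

Apply Itô's formula to $f_\epsilon(\mathsf X)$. The stochastic integrals converge in $L^2$, uniformly on compact time intervals. Pass to an almost surely convergent subsequence and apply Fatou's lemma to the drifts. This gives
$$f(\mathsf X_s)=f(x_0)+\int_0^s\langle\nabla f(\mathsf X),d\tilde W\rangle+\mathsf K_s,\qquad\mathsf K_{s'}-\mathsf K_s\le\int_s^{s'}L(\mathsf X_u)\,du\quad(s<s').$$
Thus $\mathsf K$ is continuous and of finite variation.

**Step 2: Comparison.** Put $db=\langle\nu,d\tilde W\rangle$, where $\nu$ is the normalized gradient of the current $f$ at $\mathsf X_s$. Where that gradient is zero or undefined, take a fixed unit vector. By Lévy's characterization, $b$ is a Brownian motion. The martingale part of $f(\mathsf X)$ is $\int2\sqrt{f(\mathsf X)}\,db$.

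Let $N=f(\mathsf X)-\mathsf Y$ on $[0,s_0]$. Then $d\langle N\rangle\le4|N|\,ds$, so $N$ has no local time at zero by (F7). Before $\tau$, its finite-variation part has increments at most those of $-\int\kappa N\,ds$. By Tanaka's formula, $N^+_{s\wedge\tau}$ is bounded above by a local martingale that starts at zero. That local martingale is nonnegative and hence vanishes. So $N\le0$ up to $s_0\wedge\tau$.

At $s_0$ the distance can only jump down, and the same argument restarts. ∎

*Proof of Theorem 3.2.* By time inversion, $\tilde W_s=sW_{1/s}$ is a Brownian motion. Put $\mathsf X_s=A_*+\tilde W_s$. Equation (1) then reads $A_t=\sqrt t\,\mathsf X_{1/t}$.

The starting point $A_*$ lies in $M_0(F_{\beta^*})\subset M_j(F_{\beta^*})$. For each pair $(j,q)$, Lemma B.2 gives $D_j^2$ the Laplace bound $q$ almost everywhere. Apply Lemma B.3 with $\kappa=0$ and $\tau=s_0=\infty$. Then $\sqrt{\mathsf Y}$ is a $q$-dimensional Bessel process. By a second time inversion, so is $R_t=t\sqrt{\mathsf Y_{1/t}}$. Since $M_j$ is a cone,
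$$D_j(A_t)=\sqrt t\,D_j(\mathsf X_{1/t})\le R_t/\sqrt t .\qquad∎$$

### B.4. Noise from Additional Instruments

Put $\psi(s)=\sqrt s\,(2+\log(1/s))$, which is increasing on $(0,1]$.

**Lemma B.4.** *Let $\mathsf X_s=x_0+\tilde W_s$. For each $s$, there are two matrices at distance $e_s$ whose Gram matrices are $\mathsf X_s^\top\mathsf X_s$ and $x_0^\top x_0+k'sI$, where*
$$\mathbb P(e_1>2p+x)\le e^{-x^2/2},\qquad\mathbb P\Big(\sup_{0<s\le1}e_s/\psi(s)>7p+x\Big)\le e^{-x^2/2}.$$

*Proof.* Rotate the rows so that $x_0$ consists of a $p\times p$ block $x_1$ above zeros. Split $\tilde W$ accordingly into $W'$ and $W''$, and put $G_s=W_s''^\top W_s''$. Use the stacked matrices $[x_1+W'_s;\,G_s^{1/2}]$ and $[x_1;\,\sqrt{k's}\,I]$. Their distance $e_s$ is a 1-Lipschitz function of $\tilde W_s$ by (F1). It satisfies
$$e_s^2\le\|W'_s\|^2+\|G_s-k'sI\|^2/(k's),$$
where the last term is absent if $k'=0$.

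The martingale $G_s-k'sI$ has second moment $k's^2p(p+1)$. Hence $\mathbb Ee_1^2\le3p^2$. On $[2^{-i-1},2^{-i}]$, Doob's inequality gives $\mathbb E\sup e_s^2\le20p^22^{-i}$. Therefore
$$\mathbb E\sup_{0<s\le1}\frac{e_s^2}{\psi(s)^2}\le40p^2\sum_{i\ge0}(2+i\log2)^{-2}\le49p^2 .$$
Since $\psi(s)\ge\sqrt s$, the supremum of $e_s/\psi(s)$ over any finite set of times is 1-Lipschitz in the standardized Brownian increments. Both claims follow from (F4). ∎

### B.5. Proof of Theorem 4.1 (The Gate Is Free)

Write $\delta=\delta_r(c)$. Constants depend only on $(\mathcal T,c,r,p)$.

**Step 1: The margin.** For an $r$-dimensional path $U$ on $[0,1]$, let $\mathcal E$ be the event that $\|U_{1/t}\|\ge c(t)/\sqrt t$ for some $t\in\mathcal T$. For Brownian motion, $\mathbb P(\mathcal E)=\delta$.

By (F5) and rotation invariance, $h(y)=\mathbb P(\mathcal E\mid U_1=y)$ is a nondecreasing function of $\|y\|$. It equals one for $\|y\|\ge c(1)$ and has mean $\delta<1$. Hence
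$$\zeta:=\tfrac12\mathrm{Cov}\big(h(U_1),\|U_1\|^2\big)>0 .$$
A Brownian bridge of length $T\ge2$, restricted to $[0,1]$, has density
$$(1-1/T)^{-r/2}e^{-\|U_1\|^2/(2(T-1))}=1-\frac{\|U_1\|^2-r}{2T}+O\Big(\frac{1+\|U_1\|^4}{T^2}\Big)$$
with respect to Brownian motion. So there is a $T_0$ such that, for $T\ge T_0$, the bridge gives $\mathcal E$ probability at most $\delta-\zeta/(2T)$.

**Step 2: Comparison with a bridge.** Put
$$a=k+\|A_*\|,\qquad x=C_1\sqrt{\log a},\qquad w=7p+x,\qquad T=1+(2a+x+1)^2 .$$
We have $a\ge2$ and $e^{-x^2/2}=a^{-C_1^2/4}e^{-x^2/4}$. We can therefore fix $C_1$ so that $T\ge T_0$ and $3e^{-x^2/2}\le\zeta/(2T)$ for all $a$.

The function $\bar g(s)=\sqrt{\sigma_2(A_*)^2+k's}-\sqrt{k's}$ is nonincreasing. Let $s_0$ be the largest $s\in[0,1]$ with $\bar g(s)\ge4w\psi(s)$, where $\psi(0)=0$. Use $d_s=D_1$ for $s\le s_0$ and $d_s=D_p$ afterwards, with $\mathsf X$ as in the proof of Theorem 3.2.

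Let $\tau$ be the first time at which one of the following occurs, and let $\tau=1$ if neither occurs on $[0,1]$:

- $\|\mathsf X_s\|^2\ge T-1$;
- $0<s\le s_0$ and $D_1(\mathsf X_s)\ge\mathrm{gap}(\mathsf X_s)/\sqrt2$.

If $s_0>0$, then $\mathrm{gap}(A_*)>0=D_1(A_*)$, so the second condition fails near $s=0$. Before $\tau$, Lemma B.2(i) gives the Laplace bound $r-2d_s^2/(T-s)$. Lemma B.3 with $\kappa(s)=2/(T-s)$ on $[0,1]$ gives $d_s(\mathsf X_s)\le\sqrt{\mathsf Y_s}$ for $s\le\tau$. Here $\sqrt{\mathsf Y}$ has the law of the norm of an $r$-dimensional bridge of length $T$.

**Step 3: The good event.** Let $\mathcal G$ be the event that, for all $s\in(0,1]$,
$$e_s\le w\psi(s),\qquad\sqrt{\mathsf Y_s}\le w\psi(s),\qquad\|\tilde W_s\|\le2k+x .$$
Each condition fails with probability at most $e^{-x^2/2}$. The first is Lemma B.4. For the second, the same dyadic argument applies to Brownian motion, and (F5) transfers the bound to the bridge. The third follows from Doob's inequality and (F4).

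On $\mathcal G$ we have $\|\mathsf X_s\|^2<T-1$. For $0<s\le s_0\wedge\tau$, we also have
$$\mathrm{gap}(\mathsf X_s)\ge\bar g(s)-2w\psi(s)\ge2w\psi(s)>\sqrt2\,D_1(\mathsf X_s).$$
So neither stopping condition is met, and $d_s(\mathsf X_s)\le\sqrt{\mathsf Y_s}$ on all of $[0,1]$.

**Step 4: The gate stays closed when it must.** On $\mathcal G$ we have $a\le3(k+\|A_1\|)+C_1\sqrt{\log a}$. This implies $\log a\le C_2\log(k+\|A_1\|)$. Hence $K\ge6w$ if $C$ is large enough. For $s=1/t>s_0$,
$$\mathrm{gap}(A_t)\le\sqrt t\,\big(\bar g(s)+2w\psi(s)\big)<6w(2+\log t),$$
so the root ball is reported. For $s\le s_0$, either reported set contains the LIML ball.

On $\mathcal G$, a failure to cover at look $t$ therefore implies $\sqrt{\mathsf Y_{1/t}}>c(t)/\sqrt t$. The total failure probability is at most $\delta-\zeta/(2T)+3e^{-x^2/2}\le\delta$. ∎

### B.6. Proof of Theorem 4.2 (Oracle Inequality)

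**Part (a).** Apply Lemma B.4 at $s=1$ with $x_0=\sqrt tA_*$. Then use (F2) and the fact that $D_1$ is 1-Lipschitz.

**Part (b).** Put $H=tA_*^\top A_*$ and $d=\mathrm{Sep}_t(\beta)$. We may assume $d\le1$. Let $\mathcal W(H)$ be the law of $A_t^\top A_t$ when the mean of $A_t$ has Gram matrix $H$.

By sufficiency and averaging over rotations, it suffices to treat randomized tests based on $A_t^\top A_t$. Such a test has level $\delta$ at every $H_0\succeq0$ with a null vector in $F_\beta$. Indeed, these matrices form the closure of the null hypothesis, and the power function is continuous.

*Step 1: A nearby null point.* Take $B\in M_1(F_\beta)$ at distance $d$ from $(H+k'I)^{1/2}$. Choose a singular value decomposition of $B$ whose first right vector lies in $F_\beta$. Set the first singular value to $\sqrt{k'}$, and raise the others to at least $\sqrt{k'}$. Since $H$ is singular, (F1) shows that this moves $B$ by at most $d$. The new Gram matrix is $H_0+k'I$, where $H_0\succeq0$ has a null vector in $F_\beta$.

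By (F2), there are $p\times p$ matrices $E_1,E_2$ with $\|E_1\|^2+\|E_2\|^2\le4d^2$ and
$$H_0+k'I=H_1+(\sqrt{k'}I+E_2)^\top(\sqrt{k'}I+E_2),\qquad H_1=(H^{1/2}+E_1)^\top(H^{1/2}+E_1).$$
If $k'=0$, we can take $E_2=0$. Comparing Gaussian means gives $\mathrm{TV}(\mathcal W(H),\mathcal W(H_1))\le\|E_1\|/2\le d$. This settles the case $k'=0$.

*Step 2: Hiding signal in the extra rows.* Let $k'\ge1$, $G\succeq0$ and $a\in\mathbb R^p$. Compare the mean $[G^{1/2};0]$ with the random mean $[G^{1/2};ua^\top]$, where $u$ is uniform on the unit sphere of $\mathbb R^{k'}$. With $u'$ an independent copy of $u$, the $\chi^2$ divergence is
$$\mathbb Ee^{\|a\|^2u^\top u'}-1\le e^{\|a\|^4/(2k')}-1 .$$
Hence $\mathrm{TV}(\mathcal W(G),\mathcal W(G+aa^\top))\le\|a\|^2/\sqrt{k'}$.

Adding the positive part of $H_0-H_1$ to $H_1$ gives the same matrix as adding its negative part to $H_0$. Add these parts one rank-one term at a time. With $\|\cdot\|_*$ the nuclear norm,
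$$\mathrm{TV}(\mathcal W(H_1),\mathcal W(H_0))\le\frac{\|H_0-H_1\|_*}{\sqrt{k'}}\le4\sqrt p\,d+4d^2 .$$
The total distance from $\mathcal W(H)$ to $\mathcal W(H_0)$ is at most $(5+4\sqrt p)d\le8\sqrt p\,d$. This proves (b).

**Part (c).** Append the same multiple of $I_p$ below a matrix and below its nearest point in $M_1$. This preserves their distance and keeps the second matrix in $M_1$. So adding a nonnegative multiple of $I$ to the Gram matrix cannot increase $D_1$. By homogeneity, $\mathrm{Sep}_{t'}\ge\sqrt{t'/t}\,\mathrm{Sep}_t$ for $t'\ge t$.

Part (b) gives $\mathrm{Sep}_t(\beta)\ge\epsilon/(8\sqrt p)$. Hence $\mathrm{Sep}_{t'}(\beta)>c(t')+2p+x$, and part (a) finishes the proof. ∎

### B.7. Proof of Theorem 4.3 (Width)

Put $\Gamma=[\theta^*\ \ I]\,\Omega^{-1/2}$ and $H=tA_*^\top A_*=\Gamma^\top\Lambda\Gamma$. The kernel of $H$ is spanned by the unit vector $v_*=\Omega^{1/2}(1,-\theta^*)/\sigma_\eta$. Its other eigenvalues have order $\lambda$. Uniformly over $\|B-A_t\|\le c(t)$,
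$$G:=B^\top B=H+kI+O_p\big(c(t)\sqrt{\lambda+k}\big)=H+kI+o_p(\lambda).$$
So, with probability tending to one, $\sigma_1(B)$ is simple throughout the ball. Moreover $\sigma_1(B)^2=k+o_p(\lambda)$, and its singular vector $v$, suitably signed, tends uniformly to $v_*$. The set $\mathcal C_t^{\rm LIML}$ is then the image of the ball under a smooth map $\hat\beta(\cdot)$.

Let $\ell$ be the gradient of $a^\top\beta$ as a function of $v$. It tends to $\ell_*=-\sigma_\eta\Gamma^\top(a,0)$. Put $z=(G-\sigma_1^2I)^+\ell$, where $^+$ denotes the pseudoinverse. First-order eigenvector perturbation gives
$$\nabla_B\,a^\top\hat\beta=-(Bzv^\top+Bvz^\top).$$
Since $z\perp v$, we obtain, uniformly over the ball,
$$\|\nabla_B\,a^\top\hat\beta\|^2=z^\top(G+\sigma_1^2I)z=(1+o_p(1))\,\ell_*^\top H^+(H+2kI)H^+\ell_* .$$
The last quadratic form equals $a^\top\Sigma a$, because
$$\Gamma H^+\Gamma^\top=\Lambda^{-1},\qquad\Gamma(H^+)^2\Gamma^\top=\Lambda^{-1}(\Gamma\Gamma^\top)^{-1}\Lambda^{-1},\qquad(\Gamma\Gamma^\top)^{-1}=\mathrm{Cov}(\varepsilon_i\mid\eta_i).$$
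The mean value theorem gives the upper bound on the maximum. Following the normalized gradient from $A_t$ for length $c(t)$ gives the lower bound.

Finally, $\mathrm{gap}(A_t)$ has order $\lambda/\sqrt{\lambda+k}$, while $K=O_p(\sqrt{\log(\lambda+k)})$. The gate therefore opens under the stated condition. ∎

### B.8. Proof of Theorem 5.1 (Uniform Asymptotic Coverage)

**Step 1: Reduction.** Let $n=\lfloor n_0t\rfloor$, $F=F_{\beta^*}$ and $A_*=\sqrt{n_0}\,Q^{1/2}\Theta\Omega^{-1/2}$. Then
$$\hat A_n=L_t(\sqrt tA_*+N_t)J_t,\qquad\hat F_{\beta^*}=J_t^{-1}F,$$
where
$$L_t=\Big(\frac{Z^\top Z}{n_0t}\Big)^{1/2}Q^{-1/2},\qquad J_t=\Omega^{1/2}\hat\Omega_n^{-1/2},\qquad N_t=\sqrt{n_0t}\,Q^{1/2}(Z^\top Z)^{-1}Z^\top V\Omega^{-1/2}.$$
These three processes do not depend on the parameters. By the strong law,
$$\epsilon:=\sup_{t\ge1}\big(\|L_t-I\|+\|J_t-I\|\big)\to0 .$$
By Donsker's theorem, on each interval $[1,T]$ we may couple $N_t$ with $W_t/\sqrt t$ up to a uniform $o_p(1)$ error.

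**Step 2: Late looks.** We have $D_j(\hat A_n)\le D_0(\hat A_n)\le\|L_tN_tJ_t\|$. When $\epsilon\le1/2$, this is at most a constant times $\|Z^\top V\|/\sqrt n$. For large $i$, Doob's $L^4$ inequality bounds the probability that the latter quantity crosses the boundary on $[2^i,2^{i+1}]$ by $O(i^{-2})$, uniformly in $n_0$. The contribution of $t>T$ therefore vanishes as $T\to\infty$.

**Step 3: Stability.** Let $j\in\{0,1,p\}$. Write $B\in M_j(F)$ as $\sigma uv^\top+B_0$, where $v\in F$ is the singular vector in Definition 3.1, $B_0v=0$ and $u^\top B_0=0$. Let $\tilde u$ and $\tilde v$ be the unit vectors along $L^{-\top}u$ and $J^{-1}v$. Put
$$\tilde B=\sigma\,\sigma_{\min}(L)\,\sigma_{\min}(J)\,\tilde u\tilde v^\top+LB_0J .$$
Then $\tilde B\in M_j(J^{-1}F)$. For $j=1$, this uses $\sigma_i(LB_0J)\ge\sigma_{\min}(L)\sigma_{\min}(J)\sigma_i(B_0)$. Also $\|LBJ-\tilde B\|=O(\epsilon\sigma)$. Hence, for every $A$,
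$$D_j(LAJ;J^{-1}F)\le(1+O(\epsilon))\|A-B\|+O(\epsilon\sigma).\tag{5}$$

Take $A=\sqrt tA_*+N_t$. For $j=0,1$, let $B$ be its nearest point in $M_j(F)$. Then $\|A-B\|\le\|N_t\|$ and $\sigma\le2\|N_t\|$. By (5) and Theorem 3.2, the feasible statistic is at most $R_t/\sqrt t+o_p(1)$, uniformly on $[1,T]$.

**Step 4: The root ball.** Take any sequence of parameters. Pass to a subsequence along which the singular values of $A_*$ converge in $[0,\infty]$, and let $i\ge1$ be the number of finite limits. Apply (5) with $j=p$ and with $B$ nearest to $A$ in $M_i(F)\subset M_p(F)$. Then $\sigma=O_p(1)$, so the feasible statistic is at most $D_i(A_t)+o_p(1)$.

For $s\le1$, we have $D_i(\mathsf X_s)\le\|\tilde W_s\|$, while $\sigma_{i+1}(\mathsf X_s)-\sigma_i(\mathsf X_s)\to\infty$ uniformly in probability. With probability tending to one, the hypothesis of Lemma B.2(i) thus holds throughout $[0,1]$. Lemma B.3, stopped when that hypothesis first fails, again gives the bound $R_t/\sqrt t+o_p(1)$, with $q=r$.

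In every case, the upper limit of the failure probability on $[1,T]$ is at most
$$\mathbb P\Big(\max_{t\in\mathcal T\cap[1,T]}\big(R_t/\sqrt t-c(t)\big)\ge0\Big)\le\delta_q(c).$$
Letting $T\to\infty$ and using Step 2 completes the proof. ∎
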